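\documentclass[pre,twocolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lem}{Lemma}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem*{LemAgain}{Lemma 1}
\newtheorem*{TheAgain}{Theorem 1}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\newtheorem*{Not}{Notation}
\newcommand{\nt}{\tilde{n}}

\begin{document}

\title{Causal Architecture of Discrete-Time Renewal Processes\\
from a Single Shift Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A renewal process forgets its history at each event, and its interevent distribution decides how much must be remembered between events. Marzen and Crutchfield classified this memory (the causal states) for stationary, discrete-time renewal processes with finite mean interevent count. We give a short, self-contained proof of their full classification. A causal state is a tail of the interevent distribution, taken up to a positive factor. These tails form one orbit of the left shift, and an orbit either never repeats or cycles from its first repetition on. A repetition is exactly the ``eventually $\Delta$-Poisson'' condition, and bounded support is the case in which the orbit reaches zero. One argument therefore covers every case, including distributions with gaps in their support.
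\end{abstract}

\maketitle

\section{Introduction}

Renewal processes describe events separated by independent, identically distributed waits, and they are among the basic models of applied probability \cite{Smith}. To predict one, an observer needs only the count of time steps since the last event. Sometimes less will do: for a Poisson process the count is useless. Computational mechanics \cite{CY,SC} asks for the least that must be kept, the process's \emph{causal states}.

Marzen and Crutchfield \cite{MC} answered this for stationary, discrete-time renewal processes with finite mean. By their Theorem 1, all possible counts are different causal states unless the interevent distribution eventually repeats up to a geometric factor. When it does, the large counts merge into residue classes. Their proof, offered as something of a sketch, computes the stationary distribution of the count, treats bounded support by a separate contradiction, extracts a recurrence by dividing by interevent probabilities, and ends with a minimality argument. Their continuous-time version \cite{MC2} takes a parallel route, with a ratio of survival probabilities in the recurrence and two successive infima at the end. We know of no other proof.

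Here we prove the discrete-time theorem from two observations:
\begin{itemize}
\item[--] two counts give the same prediction exactly when the corresponding tails of the interevent distribution are proportional; and
\item[--] the tails, up to scale, are the iterates of one point under one map.
\end{itemize}
Once scale is ignored, there is no recurrence to derive: the defining condition of Ref.~\cite{MC} already says that two iterates coincide. The first coincidence determines all the others. And since the zero sequence needs no normalizing, it can stay in the orbit, which absorbs the case of bounded support.

The ingredients are not new. The first observation is a scale-free form of the equivalence condition in Ref.~\cite{MC}. Taking states to be residuals goes back to Myhill and Nerode \cite{Nerode}; see Ref.~\cite{DE} for probabilistic automata. Elliott and Gu \cite{EG} encode renewal states as shifted and renormalized waiting-time amplitudes, while quoting the classification from Ref.~\cite{MC2}. Periodic event probabilities characterize the ``almost-lack-of-memory'' distributions \cite{CD,CDK}, and Ref.~\cite{Wu} uses such periodicity to read off the causal states of one family of processes. The first-repetition argument is the textbook one for iterated maps and monogenic semigroups \cite{Knuth,Howie}. Our contribution is to show that the whole classification reduces to it.

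Section~\ref{sec:Background} fixes definitions. Section~\ref{sec:Causal} states the results, Sec.~\ref{sec:Examples} works through examples, and Sec.~\ref{sec:Conclusions} concludes. The proofs are in App.~\ref{app:Causal}. They use none of the results cited above.

\section{Background}
\label{sec:Background}

We recall the class of processes first and the notion of causal state second, keeping the notation of Ref.~\cite{MC}.

\subsection{Renewal Processes}

Let $\ldots X_{-1}X_0X_1\ldots$ be a stationary binary process, with \emph{past} $X_{:0}=\ldots X_{-2}X_{-1}$ and \emph{future} $X_{0:}=X_0X_1\ldots$. A $1$ is an \emph{event}, and the number of $0$s between consecutive events is an \emph{interevent count}.

Let $F$ be a probability distribution on $\{0,1,2,\ldots\}$ with finite mean $\mu$. The process is a \emph{renewal process} with interevent distribution $F$ if events almost surely occur infinitely often in both time directions and, given an event at any fixed time, the interevent counts before and after it are independent with common law $F$. These are our only assumptions. In particular, $F$ may vanish at any number of points.

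The \emph{survival function} is $w(n)=\sum_{m\ge n}F(m)$. Write $r_n$ for the set of pasts that end in $10^n$, that is, whose count since the last event is $n$. Then $\Pr(r_n)=\Pr(X_0=1)\,w(n)$, which is positive exactly when $w(n)>0$.

\subsection{Maximally Predictive Models}

Two pasts are \emph{causally equivalent} when they induce the same conditional law of the future. The equivalence classes are the \emph{forward-time causal states}, and together with their symbol-labeled transitions they form the \emph{$\epsilon$-machine} \cite{CY,SC}. Exchanging past and future defines the \emph{reverse-time causal states}.

Conditional laws are defined only almost everywhere, so all statements about causal states are up to a null set. We discard the past with no event and every $r_n$ with $w(n)=0$. On the remaining pasts we use the conditional law written out in the proof of Lemma~\ref{lem:tail}.

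\section{Causal Architecture of Renewal Processes}
\label{sec:Causal}

Two simple processes suggest what to look for. The Poisson process has $F(n)=(1-\lambda)\lambda^n$ with $0<\lambda<1$. Deleting the first entry of this sequence only rescales it, and the process has one causal state. The periodic process has $F(N)=1$. Each of the first $N$ deletions produces a sequence of a new shape, and the process has $N+1$ causal states. In both, states correspond to the shapes of nonzero tails.

\begin{Def}
The \emph{ray} of a sequence $a=(a_0,a_1,\ldots)$ is $[a]=\{\lambda a:\lambda>0\}$. The zero sequence is allowed and has its own ray $[0]$. The $n$th \emph{tail ray} of $F$ is:
\begin{equation*}
\tau_n=[F(n),F(n+1),F(n+2),\ldots]~.
\end{equation*}
\end{Def}

Note that $\tau_n=[0]$ exactly when $w(n)=0$.

\begin{Lem}
\label{lem:tail}
Suppose $w(n),w(n')>0$. A past in $r_n$ and a past in $r_{n'}$ are causally equivalent if and only if $\tau_n=\tau_{n'}$.
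\end{Lem}

The classification is phrased in terms of the following class of processes, from Def.~2 of Ref.~\cite{MC}.

\begin{Def}
\label{def:EDP}
Call a pair of integers $n\ge0$, $d\ge1$ \emph{admissible} if, for some $\lambda>0$:
\begin{equation}
F(n+kd+m)=\lambda^kF(n+m)
\label{eq:EDP}
\end{equation}
for all $k\ge0$ and $0\le m<d$. A renewal process is \emph{eventually $\Delta$-Poisson} if it has an admissible pair. Its \emph{characteristic} $(\nt,\Delta)$ consists of the least $n$ and the least $d$ that occur in admissible pairs.
\end{Def}

The proof will show that the two minima are attained by the same pair. Also, a distribution with bounded support satisfies Eq.~(\ref{eq:EDP}) trivially for large $n$. Reference~\cite{MC} lists that case separately, and we recover it as part (c) below.

\begin{The}[Marzen and Crutchfield]
\label{thm:main}
Consider a stationary, discrete-time renewal process with finite mean interevent count.
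\begin{itemize}
\item[(a)] If it is not eventually $\Delta$-Poisson, each count since the last event is a separate forward-time causal state.
\item[(b)] If it is eventually $\Delta$-Poisson with characteristic $(\nt,\Delta)$, each count below $\nt$ is a separate state, and the counts $n\ge\nt$ are grouped by their residue modulo $\Delta$.
\item[(c)] In particular, if the support of $F$ has a largest element $N$, the characteristic is $(N+1,1)$. The group $n\ge N+1$ has probability zero, and the states are the counts $0,\ldots,N$.
\end{itemize}
\end{The}

The three cases are the three things that can happen as entries are deleted from $F$ one at a time. The tail rays run on forever, enter a nonzero loop, or reach zero:
\begin{align*}
&\tau_0\to\tau_1\to\tau_2\to\cdots~,\\
&\tau_0\to\cdots\to\tau_{\nt}\to\cdots\to\tau_{\nt+\Delta-1}\to\tau_{\nt}~,\\
&\tau_0\to\cdots\to\tau_N\to[0]\to[0]~.
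\end{align*}
With $[0]$ erased, these diagrams show the $\epsilon$-machine's transitions on symbol $0$. From $\tau_n$ the machine emits a $1$ and returns to $\tau_0$ with probability $F(n)/w(n)$. Otherwise it emits a $0$ and follows the arrow. The four architectures drawn in Ref.~\cite{MC} result from splitting the middle case into $\Delta=1$ and $\Delta>1$.

As in Ref.~\cite{MC}, the reverse-time classification (Theorem 2 there) follows by symmetry.

\begin{Cor}
\label{cor:reverse}
Under the same assumptions, Thm.~\ref{thm:main} also describes the reverse-time causal states, with the count to the next event in place of the count since the last one.
\end{Cor}

\section{Nonunifilar Sources and Gapped Distributions}
\label{sec:Examples}

Tail rays are also convenient to compute with. The main example of Ref.~\cite{MC} is the Simple Nonunifilar Source, a two-state hidden Markov model whose output is a renewal process. Take its parameters in the range $0<p,q<1$. For $p\ne q$, $F(n)$ is a constant multiple of $p^n-q^n$. So, as a sequence in $m$:
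\begin{equation*}
F(n+m)\propto p^m-(q/p)^n\,q^m~.
\end{equation*}
The sequences $(p^m)$ and $(q^m)$ are linearly independent. Hence $\tau_n$ determines $(q/p)^n$, and with it $n$. For $p=q$ we have $F(n+m)\propto n\,p^m+m\,p^m$, and the same reasoning applies to $(p^m)$ and $(mp^m)$. The tail rays never repeat, and every count is a separate causal state.

Distributions with gaps show why it helps to compare whole tails. Let:
\begin{equation*}
F=\bigl(0,0,\tfrac12,0,0,\tfrac14,0,0,\tfrac18,\ldots\bigr)~.
\end{equation*}
The rays $\tau_0,\tau_1,\tau_2$ have different numbers of leading zeros, and $\tau_3=\tau_0$. The characteristic is therefore $(0,3)$, and there are three causal states.

Two steps in the appendix of the arXiv version of Ref.~\cite{MC} need repair for this $F$. The scale factor is defined there as $F(\nt+\Delta)/F(\nt)$, which here is $0/0$. And counts beyond $\nt$ with equal event probabilities $F(n)/w(n)$ are said to be congruent modulo $\Delta$, which fails here for the counts $0$ and $1$. The theorem is unaffected, and neither step occurs in our proof.

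\section{Conclusions}
\label{sec:Conclusions}

For a stationary, discrete-time renewal process with finite mean, the causal states are the nonzero points in the shift orbit of the ray of $F$. Probability enters only in making this identification. After that, the classification is a statement about iterating a map, with $\nt$ the time taken to reach a cycle and $\Delta$ the cycle's length. This explains why eventually $\Delta$-Poisson processes are the only ones in which counts merge.

The argument uses discrete time to speak of a first repetition. A flow need not have one, so the continuous-time classification of Ref.~\cite{MC2} requires further argument and is not treated here.

\appendix

\section{Causal Architecture}
\label{app:Causal}

\begin{Not}
Deleting the first entry of a sequence commutes with rescaling. It therefore defines a map on rays, $\theta[a_0,a_1,\ldots]=[a_1,a_2,\ldots]$, and $\tau_{n+1}=\theta\tau_n$ for all $n\ge0$.
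\end{Not}

We begin with the one probabilistic step.

\begin{LemAgain}
Suppose $w(n),w(n')>0$. A past in $r_n$ and a past in $r_{n'}$ are causally equivalent if and only if $\tau_n=\tau_{n'}$.
\end{LemAgain}

\begin{proof}
Condition on an event at time $-n-1$. The interevent counts $K_0,K_1,\ldots$ after it are i.i.d.\ with law $F$ and are independent of the symbols before it. The past lies in $r_n$ exactly when $K_0\ge n$. It then consists of those earlier symbols followed by $10^n$, and the future is:
\begin{equation*}
0^{K_0-n}\,1\,0^{K_1}\,1\,0^{K_2}\,1\cdots~.
\end{equation*}
So, given a past in $r_n$, the runs of $0$s in the future are independent. The first has law $F(n+\cdot)/w(n)$ and the others have law $F$. Two pasts are thus equivalent exactly when their laws for the first run agree. That law is the unique member of $\tau_n$ with sum $1$, so the laws agree exactly when the rays do.
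\end{proof}

Next, we restate the theorem in terms of the sets $r_n$.

\begin{TheAgain}
Let $\mathcal{S}^+$ be the set of forward-time causal states of a stationary, discrete-time renewal process with finite mean.
\begin{itemize}
\item[(a)] If no pair is admissible, $\mathcal{S}^+=\{r_n\}_{n\ge0}$.
\item[(b)] Otherwise, $(n,d)$ is admissible if and only if $n\ge\nt$ and $\Delta$ divides $d$. Omitting null sets:
\begin{equation*}
\mathcal{S}^+=\{r_n\}_{n=0}^{\nt-1}\cup
\Bigl\{\bigcup_{k\ge0}r_{\nt+k\Delta+m}\Bigr\}_{m=0}^{\Delta-1}~.
\end{equation*}
\item[(c)] If $N=\max\operatorname{supp}F$ exists, then $(\nt,\Delta)=(N+1,1)$ and $\mathcal{S}^+=\{r_n\}_{n=0}^{N}$.
\end{itemize}
\end{TheAgain}

\begin{proof}
By Lemma~\ref{lem:tail}, the causal states arise by merging those $r_n$ that share a tail ray and dropping those whose ray is $[0]$. Equation~(\ref{eq:EDP}) is the relation ``$F(j+d)=\lambda F(j)$ for all $j\ge n$'' written in iterated form. Hence:
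\begin{equation}
(n,d)\text{ is admissible}\iff\tau_{n+d}=\tau_n~.
\label{eq:repeat}
\end{equation}

(a) With no admissible pair, the $\tau_n$ are all distinct. None is $[0]$, since $\theta[0]=[0]$ would be a repetition.

(b) Let $\tau_b$ be the first ray equal to an earlier one, $\tau_a$. Applying $\theta$ repeatedly gives $\tau_{n+(b-a)}=\tau_n$ for all $n\ge a$. Since $\tau_0,\ldots,\tau_{b-1}$ are distinct, the orbit visits $\tau_0,\ldots,\tau_{a-1}$ once each and then cycles through $\tau_a,\ldots,\tau_{b-1}$ forever. So, for $d\ge1$, $\tau_{n+d}=\tau_n$ exactly when $n\ge a$ and $b-a$ divides $d$. By Eq.~(\ref{eq:repeat}), $(\nt,\Delta)=(a,b-a)$, and the admissible pairs and merged sets are as stated.

(c) The orbit first reaches the fixed point $[0]$ at step $N+1$. Its cycle is therefore $\{[0]\}$, and (b) applies with $(\nt,\Delta)=(N+1,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reverse}]
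The definition of a renewal process is symmetric in time, so $Y_t=X_{-1-t}$ is a stationary renewal process with the same $F$. Its past is the future of $X$ read backward. Apply Thm.~\ref{thm:main} to $Y$.
\end{proof}

\begin{Rem}
The proofs did not need the values of the state probabilities, but these follow at once. Since $\sum_nw(n)=\mu+1$, normalization gives $\Pr(r_n)=w(n)/(\mu+1)$. In case (b) with unbounded support, summing $F(j+\Delta)=\lambda F(j)$ gives $w(j+\Delta)=\lambda w(j)$ for $j\ge\nt$. As $w$ is positive and tends to zero, $\lambda<1$. The $m$th state on the loop then has probability:
\begin{equation*}
\frac{w(\nt+m)}{(\mu+1)(1-\lambda)}~.
\end{equation*}
The entropy of the resulting distribution over states is the statistical complexity tabulated in Ref.~\cite{MC}.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{Smith}
W.~L. Smith, Renewal theory and its ramifications, J. Roy. Statist. Soc. B \textbf{20}, 243 (1958).

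\bibitem{CY}
J.~P. Crutchfield and K. Young, Inferring statistical complexity, Phys. Rev. Lett. \textbf{63}, 105 (1989).

\bibitem{SC}
C.~R. Shalizi and J.~P. Crutchfield, Computational mechanics: Pattern and prediction, structure and simplicity, J. Stat. Phys. \textbf{104}, 817 (2001).

\bibitem{MC}
S.~E. Marzen and J.~P. Crutchfield, Informational and causal architecture of discrete-time renewal processes, Entropy \textbf{17}, 4891 (2015); arXiv:1408.6876. Statement numbers and descriptions of the proof refer to the arXiv version.

\bibitem{MC2}
S.~E. Marzen and J.~P. Crutchfield, Informational and causal architecture of continuous-time renewal processes, J. Stat. Phys. \textbf{168}, 109 (2017); arXiv:1611.01099.

\bibitem{Nerode}
A. Nerode, Linear automaton transformations, Proc. Amer. Math. Soc. \textbf{9}, 541 (1958).

\bibitem{DE}
F. Denis and Y. Esposito, Residual languages and probabilistic automata, in \emph{Automata, Languages and Programming (ICALP 2003)}, Lecture Notes in Computer Science 2719 (Springer, 2003).

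\bibitem{EG}
T.~J. Elliott and M. Gu, Superior memory efficiency of quantum devices for the simulation of continuous-time stochastic processes, npj Quantum Inf. \textbf{4}, 18 (2018); arXiv:1704.04231.

\bibitem{CD}
S. Chukova and B. Dimitrov, On distributions having the almost-lack-of-memory property, J. Appl. Probab. \textbf{29} (1992).

\bibitem{CDK}
S. Chukova, B. Dimitrov, and Z. Khalil, A characterization of probability distributions similar to the exponential, Canad. J. Statist. \textbf{21}, 269 (1993).

\bibitem{Wu}
K.-D. Wu, C. Yang, R.-D. He, M. Gu, G.-Y. Xiang, C.-F. Li, G.-C. Guo, and T.~J. Elliott, Implementing quantum dimensionality reduction for non-Markovian stochastic simulation, arXiv:2208.12744.

\bibitem{Knuth}
D.~E. Knuth, \emph{The Art of Computer Programming}, Vol.~2, 3rd ed. (Addison-Wesley, 1997), Sec.~3.1, Exercise 6.

\bibitem{Howie}
J.~M. Howie, \emph{Fundamentals of Semigroup Theory} (Oxford University Press, 1995), Sec.~1.2.

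\end{thebibliography}

\end{document}
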